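# For deep tanh networks, the input dimension decides how much the size of the weights matters

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett showed that an $\ell$-layer sigmoid network of any size, in which the weights of each unit have $\ell_1$ norm at most $A$, generalizes from $m$ examples at a rate of roughly $A^{\ell(\ell+1)/2}/\sqrt m$. Later work reduced this to $A^\ell/\sqrt m$. This paper looks for the correct power of $A$ for tanh units and inputs in $[-1,1]^n$. The depth $\ell\ge2$, the dimension $n$ and the margin are fixed, $A$ is large, and $m$ is large enough for the rate to be below one.

For $n\ge4$, the worst-case rate is $A^{\ell-1-1/(n+1)}/\sqrt m$, up to constant factors. For $n=1$ it is $A^{\ell/4}/\sqrt m$. For $n=3$ we find the exact exponent at every depth, leaving only log factors. For $n=2$ we find it when $\ell\le3$, and to within $1/6$ otherwise. When the first layer is unconstrained, we determine the fat-shattering dimension up to log factors for every fixed $n$ and $\ell$. All of the lower bounds come from one random construction. The upper bounds in low dimensions use a graph Laplacian obtained by optimal transport.

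## 1 Introduction

Bartlett [5] bounded the fat-shattering dimension of sigmoid networks in terms of the weight bound $A$, with no dependence on the number of units. At a fixed margin, his bound for depth $\ell$ grows roughly as $A^{\ell(\ell+1)}$. Contraction arguments for Rademacher and Gaussian averages replace this by $A^{2\ell}$ [6, 10]. Subsequent work improved the constant in front and treated other norms [8, 16]. How much further can the power of $A$ be reduced?

The shattering construction of Neyshabur, Tomioka and Srebro [16] lets the input dimension grow with the number of points, so it does not answer this question for a given input space. In a fixed dimension, sharp entropy estimates are available for two layers [4, 19]. For deeper classes, Nakhleh and Nowak [15] leave a gap between the contraction bound and the lower bounds inherited from two layers. Maiale [11] shows that a second hidden layer of rectified linear units improves on those lower bounds, without a matching upper bound.

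This paper gives matching exponents for deep tanh networks in every fixed input dimension other than two. In dimension four or more, each layer after the second multiplies the fat-shattering dimension at a fixed margin by order $A^2$. Thus the contraction bound, although its exponent is too large, has the right growth with depth. In dimension $n\le3$, the factor per layer is asymptotically only $A^{n/2}$, whatever the input distribution.

Section 2 states the result for misclassification probability. Section 3 gives the underlying estimates of the fat-shattering dimension. Section 4 contains the proofs.

## 2 Notation and the rate of convergence

Fix $n\ge1$ and $\ell\ge2$. The symbols $c,C,A_0,a_0,m_0$ denote positive constants that depend only on $n$ and $\ell$, and may change between occurrences.

We consider two models. In the *bounded* model, the input space is $X=[-1,1]^n$, and $H_1(A)$ is the set of functions $w\cdot x+w_0$ with $\|w\|_1+|w_0|\le A$. In the *free* model, $X=\mathbb R^n$ and $H_1(A)$ contains every affine function. In both, let
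$$U_k(A)=\{\tanh f:f\in H_k(A)\}.$$
The class $H_{k+1}(A)$ consists of the finite linear combinations of the constant $1$ and functions in $U_1(A)\cup\dots\cup U_k(A)$ whose coefficients have $\ell_1$ norm at most $A$. We omit $A$ when it is understood. The two versions of $U_\ell$ are the two classes in Corollary 4 of [5], with tanh units.

A class $F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there are reals $r_i$ such that, for each $y\in\{-1,1\}^m$, some $f\in F$ has $y_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_F(\gamma)$.

For a distribution $P$ on $X\times\{-1,1\}$, let $\mathrm{er}_P(h)$ be the probability that $\mathrm{sgn}(h(x))\ne y$. With the expectation taken over $m$ independent examples from $P$, define
$$\mathrm{gap}_m(F,\gamma)=\sup_P\,\mathbf E\sup_{h\in F}\Big(\mathrm{er}_P(h)-\frac1m\big|\{i:y_ih(x_i)<\gamma\}\big|\Big).$$

The exponents for the bounded model are $\beta_1=0$ and, for $k\ge2$,
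$$\beta_k=\begin{cases}k/2&n=1,\\[2pt] k-\frac23\,2^{2-k}&n=2,\\[2pt] \frac32k-\frac34-\frac34\left(\frac35\right)^{k-2}&n=3,\\[2pt] 2k-2-\frac2{n+1}&n\ge4.\end{cases}$$
Put $\beta'_\ell=\beta_\ell$, except that $\beta'_\ell=\ell-\frac13$ when $n=2$ and $\ell\ge4$.

**Theorem 1** *In the bounded model, for $A\ge A_0$, $m\ge1$ and $0<\gamma\le1/2$,*
$$c\min\Big\{1,\sqrt{A^{\beta'_\ell}/m}\Big\}\ \le\ \mathrm{gap}_m(U_\ell,\gamma)\ \le\ \frac C\gamma\sqrt{A^{\beta_\ell}/m}\,\log^CA .$$
*The log factor can be omitted if $n=1$, if $n\ge4$, or if $\ell=2$.*

### 2.1 Comments

The lower bound does not merely reflect the use of uniform convergence. We construct at least $cA^{\beta'_\ell}$ points on which networks in the class realize every labelling with margin $1/2$. Suppose that the inputs are uniform on these points and the labelling is random. Then any learning algorithm that sees at most half as many examples as there are points has expected error at least $1/4$.

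The theorem falls short of an exact exponent when $n=2$ and $\ell\ge4$. In that case $0<\beta_\ell-\beta'_\ell<1/3$, and we do not know the true value. We also make no claim about the dependence of the constants on $n$ and $\ell$.

## 3 The fat-shattering dimension of tanh networks

**Theorem 2** *In the bounded model, for $A\ge A_0$ and $0<\gamma\le1/2$,*
$$cA^{\beta'_\ell}\le\mathrm{fat}_{U_\ell}(\gamma)\le C\gamma^{-2}A^{\beta_\ell}\log^CA .$$
*The log factor can be omitted if $n=1$, if $n\ge4$, or if $\ell=2$.*

For $n\ge2$, the exponents above solve the recursion
$$\beta_2=\frac{2n}{n+1},\qquad \beta_{k+1}=\min\Big\{\beta_k+2,\ \frac n{n+2}(\beta_k+k+2)\Big\}\quad(k\ge2).\tag{1}$$
The corresponding recursion for the free model, for every $n\ge1$, is
$$\nu_1=0,\qquad \nu_{k+1}=\min\Big\{\nu_k+2,\ \frac n{n+1}(\nu_k+k+1)\Big\}.\tag{2}$$
Its solution has $\nu_2=2n/(n+1)$ and, for $k\ge3$,
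$$\nu_k=\begin{cases}k-1&n=1,\\ 2k-4+2(2/3)^{k-1}&n=2,\\ 2k-21/8&n=3,\\ 2k-2-2/(n+1)&n\ge4.\end{cases}$$

**Theorem 3** *In the free model, for $A\ge A_0$ and $0<\gamma\le1/2$,*
$$c\,\Phi(A,\gamma)\le\mathrm{fat}_{U_\ell}(\gamma)\le C\,\Phi(A,\gamma)\log^C(A/\gamma),$$
*where*
$$\Phi(A,\gamma)=\min\left\{\frac{A^{\nu_{\ell-1}+2}}{\gamma^2},\ \Big(\frac{A^{\nu_{\ell-1}+\ell}}{\gamma^2}\Big)^{n/(n+1)}\right\}.$$
*At a fixed margin, $\Phi$ has order $A^{\nu_\ell}$. If also $n\ge4$, the log factor can be omitted.*

### 3.1 Comments

For $n\ge4$ we have $\beta_\ell=\nu_\ell$. Removing every constraint on the first layer therefore changes the dimension at a fixed margin by only a constant factor. For $n\le3$ and $\ell\ge3$, removing it raises the exponent.

In the construction, each layer combines many independent copies of a shallower network. Each copy is multiplied by its own oscillating pattern, which makes the copies nearly orthogonal. The idea of letting a later layer vary the amplitude along a ridge appears in Maiale's work on two hidden layers [11]. Here it is repeated at every layer, with patterns concentrated on $T$ slabs of width $1/R$. In the bounded model, layer $k$ can produce such a pattern when $TR$ is at most about $A^k$. This constraint is active only when $n\le3$.

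For the upper bounds we compare the values of a network at neighbouring points. In the free model, neighbours are defined by a spanning tree with low crossing number [7], as in discrepancy theory [13]. The bounded model needs a second-order analogue that works for arbitrary point sets, and Lemma 8 supplies one. Its ingredients are classical:

- Power diagrams give graphs in equilibrium [2].
- Optimal transport gives divergence-free positive tensors [18].
- Convex functions satisfy Kato's inequality.

The stability of second-order variation under composition goes back to Savaré [17], and a univariate version for networks appears in [15].

## 4 Proofs

Let $\pi_\Lambda$ be the map that clips a real number to $[-\Lambda,\Lambda]$. We often use $\tanh t\ge\min(t,1)/2$ for $t\ge0$, and $1-\tanh t\le2e^{-2t}$ for all $t$.

Composition with a nondecreasing 1-Lipschitz function cannot increase the fat-shattering dimension. Also, $H_k$ is convex and symmetric, so any set that it shatters can be shattered with all $r_i=0$. Hence
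$$\mathrm{fat}_{H_k}(2\gamma)\le\mathrm{fat}_{U_k}(\gamma)\le\mathrm{fat}_{H_k}(\gamma)\qquad(0<\gamma\le1/2).\tag{3}$$

We need two known covering bounds.

**Lemma 4** *Let $F$ be a class of $[-1,1]$-valued functions and let $0<s<1$.*

*(a) (Mendelson and Vershynin [14].) For any probability measure $Q$, the class $F$ has an $s$-cover in $L_2(Q)$ of log size at most $C\,\mathrm{fat}_F(cs)\log(2/s)$.*

*(b) (Alon et al. [1].) On any $m$ points, $F$ has an $s$-cover in the maximum norm of log size at most $C(1+\mathrm{fat}_F(cs))\log^2(2m/s)$.*

For independent standard normal variables $\zeta_i$, put
$$G(F)=\sup_m\ \sup_{x_1,\dots,x_m}m^{-1/2}\,\mathbf E\sup_{f\in F}\sum_i\zeta_if(x_i).$$
The definition of shattering gives the first inequality below. For $[-1,1]$-valued classes, Lemma 4(a) and Dudley's entropy integral give the second:
$$\mathrm{fat}_F(\gamma)\le\frac{2G(F)^2}{\gamma^2},\qquad G(F)\le C\int_0^1\sqrt{\mathrm{fat}_F(cs)\log(2/s)}\,ds.\tag{4}$$

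### 4.1 Proof of Theorem 1

We use two facts proved below. Section 4.2 shows that $\mathrm{fat}_{H_\ell}(1)\ge cA^{\beta'_\ell}$. Section 4.3 shows that $G(U_\ell)^2\le CA^{\beta_\ell}\log^CA$, with no log factor in the cases listed.

The upper bound then follows from the standard inequality $\mathrm{gap}_m(F,\gamma)\le CG(F)/(\gamma\sqrt m)$ [6, 10].

For the lower bound, take $N=\min\{m,\mathrm{fat}_{H_\ell}(1)\}$ points that are 1-shattered by $H_\ell$ with $r_i=0$. Let $x$ be uniform on them and let $y$ be an independent random sign. Every hypothesis has error $1/2$.

Let $Z_i$ be the sum of the labels observed at the $i$th point. Some $h\in U_\ell$ predicts a majority label at every point with margin $\tanh1>1/2$. Its error exceeds its training estimate by $\sum_i|Z_i|/(2m)$. Since $\mathbf EZ_i^2=m/N\ge1$ and $\mathbf EZ_i^4\le4(m/N)^2$, Hölder's inequality gives $\mathbf E|Z_i|\ge\frac12\sqrt{m/N}$. The gap is thus at least $\frac14\sqrt{N/m}$. ∎

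### 4.2 Proof of the lower bounds in Theorems 2 and 3

The construction is governed by two sequences of parameters.

**Lemma 5** *Let $a\ge a_0$, $0<\gamma\le1$, and $1=R_1\le T_1\le R_2\le\dots\le T_{\ell-1}\le R_\ell$. Suppose that, for $1\le k<\ell$,*
$$T_k\le a^{k-1},\qquad R_{k+1}^{n+1}\le a^2R_k^nT_k,\tag{5}$$
*where $a^2$ may be replaced by $a^2/\gamma^2$ when $k=\ell-1$. In the bounded model, suppose also that the $R_k$ and $T_k$ are powers of $a$ with exponents depending only on $k,n,\ell$, and that*
$$T_kR_{k+1}\le a^k,\qquad R_{k+1}\le a^{(k+1)/2}.\tag{6}$$
*Then $\mathrm{fat}_{H_\ell(Ca)}(\gamma)\ge cR_\ell^n$.*

To deduce the lower bounds, take $a=A/C$, use (3), and choose the parameters as follows.

*Free model.* Take $R_k=a^{\nu_k/n}$ for $k<\ell$, take $R_\ell^n=\Phi(a,\gamma)$, and let $T_k=\min\{R_{k+1},a^{k-1}\}$. The sequence is nondecreasing because $\nu_k\le n(k-1)$. Condition (5) follows from (2) and the definition of $\Phi$. We apply the lemma with $2\gamma$ in place of $\gamma$.

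*Bounded model, $n\ge2$.* Take $\gamma=1$, $T_1=1$ and $R_2=a^{2/(n+1)}$, which satisfy the conditions for $k=1$. For $k\ge2$, let $T_k=\min\{R_{k+1},a^k/R_{k+1}\}\le a^{k/2}$. It suffices that the $R_k$ increase and satisfy
$$R_kR_{k+1}\le a^k,\qquad R_{k+1}\le a^{(k+1)/2},\qquad R_{k+1}^n\le a^2R_k^n,\qquad R_{k+1}^{n+2}\le a^{k+2}R_k^n .$$
For $n\ge3$, take $R_k=a^{\beta_k/n}$. The first two conditions follow from the formula for $\beta_k$, and the last two from (1). For $n=2$ and $\ell\ge3$, all four hold with $R_k=a^{k/2-1/3}$ for $2\le k<\ell$ and $R_\ell=a^{\ell/2-1/6}$.

*Bounded model, $n=1$.* Take $\gamma=1$, $R_k=T_k=a^{(k-1)/2}$ for $k<\ell$, and $R_\ell=a^{\ell/2}$.

It remains to prove Lemma 5. From now until the end of that proof, inputs lie in $[-1,1]^n$.

**The patterns.** Fix $k$, and write $T=T_k$, $R=R_{k+1}$, $L=R/T$ and $\rho=1/L$. For $0\le t<1$, let $\psi(t)$ be $-1$ raised to the sum of the first $n$ binary digits of $t$. Set $\psi=0$ on $[1,L)$, and extend $\psi$ with period $L$.

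Choose $\xi$ uniformly from $[R,2R]^n$ and, independently, $\theta$ uniformly from $[0,L)$. Define
$$s=s(x)=\xi\cdot x+\theta,\qquad b(x)=\psi(s).$$
The variable $s$ lies in the *window* $|s|\le(2n+1)R$, and it is uniform modulo $L$. Thus $\mathbf Eb(x)=0$ and $\mathbf E|b(x)|=\rho$. Notice that $b=1$ when $s$ lies in the set of *pulses* $I=[0,2^{-n})+L\mathbb Z$.

**Lemma 6** *Let $K_1(z)=\rho^{-1}\mathbf E\,b(x)b(x+z)$ and $K_2(z)=\rho^{-2}\mathbf E\,b(x)^2b(x+z)^2$. Then*
$$\int_{\mathbb R^n}K_1^2\le CR^{-n},\qquad \int_{\|z\|_\infty\le1/T}K_2\le CT^{-n},\qquad K_2(z)\le C\ \text{ if }\|z\|_\infty>1/T.$$

*Proof.* Put $\hat\psi(t)=\int_0^1\psi(u)e^{-2\pi itu}du$. This has the factor $\prod_{r=1}^n(1-e^{-2\pi it2^{-r}})$, and the remaining factor is bounded. Hence $|\hat\psi(t)|\le C|t|^n$. Averaging over $\theta$ gives
$$K_1(z)=\sum_{j\ne0}\rho\,|\hat\psi(j\rho)|^2\,\mathbf E\,e^{2\pi ij\rho\,\xi\cdot z}.$$
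By Plancherel's theorem, the last expectation has $L_2(dz)$ norm $(R|j|\rho)^{-n/2}$. The terms with $|j|\rho\le1$ number at most $2/\rho$, and each has norm at most $C\rho R^{-n/2}$. The other terms have total norm at most $R^{-n/2}$, since $\sum_j\rho|\hat\psi(j\rho)|^2=1$. This proves the first bound.

Next, $K_2(z)\le\rho^{-1}\Pr(\mathrm{dist}(\xi\cdot z,L\mathbb Z)\le1)$. The points within distance 1 of $L\mathbb Z$ make up at most a fraction $C\rho$ of any interval of length at least $L$. For the second bound, fix $\xi$ and integrate over $z_1$ first. For the third, integrate first over a coordinate $\xi_i$ with $|z_i|>1/T$. ∎

The next lemma shows that layer $k$ can imitate multiplication of a signal $y$ by $b$, in the weak sense that we need.

**Lemma 7** *There is a random function $g(y,x)$, determined by $(\xi,\theta)$ and odd in $y$, such that for all $x$ and all real $y$,*
$$\mathbf E\,g(y,x)^2\le C\rho y^2,\qquad \big|\mathbf E\,b(x)g(y,x)-\alpha(x)\rho y\big|\le C\rho|y|^{3/2},\tag{7}$$
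*where $\alpha(x)\ge c$. If $k\ge2$, then $g$ is a sum of at most four terms $\pm\tanh(p(x)\pm y)$ with $p\in H_k(Ca)$. If $k=1$, then $g=yq(x)$, where $q$ is a combination of functions in $U_1(Ca)$ with coefficient norm at most $C$.*

*Proof.* Define
$$\Theta(p,y)=\tanh(p+y)-\tanh(p-y)=\int_{-y}^y\mathrm{sech}^2(p+t)\,dt.$$
Every $g$ used below has bounded first and second derivatives in $y$, so $|g(y,x)-y\,\partial_yg(0,x)|\le C|y|^{3/2}$. The second condition in (7) therefore holds with $\alpha=\rho^{-1}\mathbf E\,b\,\partial_yg(0,x)$, and we need only check that $\alpha\ge c$. Throughout, $B$ is a large constant, chosen before $a_0$.

In the first two cases below we find an integer $i\ge0$ and a combination $\tilde q$ of functions in $U_{k-i}(Ca)$. It has coefficient norm at most $Ca^i$ and satisfies
$$\mathbf E|\tilde q-1_I(s)|\le\eta\rho,\tag{8}$$
for a constant $\eta$ as small as we please. We first explain why this is enough.

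If $k=1$, we will have $i=0$ and $0\le\tilde q\le1$. Then $g=y\tilde q$ satisfies (7), with $\alpha\ge2^{-n}-\eta$.

If $k\ge2$, we will have $i\ge1$. Let $\Psi$ be the $(i-1)$-fold iterate of $t\mapsto a\tanh t$. Since $\Psi(t)\ge\min\{1,(a/2)^{i-1}t\}$ for $t\ge0$, there is a positive $\lambda\le(2/a)^{i-1}$ with $\Psi(\lambda)=1$. The function $q=\Psi(\lambda\tilde q)$ lies in $H_k(Ca)$. The map $t\mapsto\Psi(\lambda t)$ fixes 0 and 1 and is $2^{i-1}$-Lipschitz, so $q$ satisfies (8) with $2^\ell\eta$ in place of $\eta$.

Now take $g=\Theta(0,y)-\Theta(q,y)$. Then $|g|\le2|y|\min(1,|q|)$, which gives the first condition in (7). For small $\eta$,
$$\alpha=2\rho^{-1}\mathbf E\,b\tanh^2q\ge2(2^{-n}\tanh^21-2^\ell\eta)\ge c.$$

*Case 1: the free model, or the bounded model with $k\le2$ and $R\le a$.* Let
$$\tilde q=\frac12\sum_r\Big(\tanh B(s-rL)-\tanh B(s-rL-2^{-n})\Big),$$
where the sum runs over the at most $CT$ pulses that meet the window. Take $i=k-1$. The weights in the first layer have norm at most $CBR$, as is permitted, and $0\le\tilde q\le1$. The error is at most $\sum_ze^{-2B|s-z|}$, summed over the endpoints $z$ of the pulses. This has expectation $2\rho/B$, giving (8).

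*Case 2: the bounded model with $k\ge3$.* Write $\max(T,a)=a^{i+\tau}$, where $i\ge1$ is an integer and $0\le\tau<1$. Put $j=k-i-1$. Since $T\le a^{k/2}$ and $k\ge3$, we have $j\ge1$. By (6), $R\le a^{j+1-\tau}$.

We first split the pulses into slowly varying square waves. Let $N=\lceil a^i\rceil+1$. For $0\le r<2N$, let $\omega_r$ equal $1$ on
$$[rL,\ (r+N)L+2^{-n})+2NL\mathbb Z$$
and $-1$ elsewhere. Each $s$ lies in exactly $N+1_I(s)$ of these sets, so $1_I=\frac12\sum_r\omega_r$. Every endpoint of a pulse is a jump of exactly one $\omega_r$. The jumps of a single $\omega_r$ are at least $(N-1)L\ge Ra^{-\tau}$ apart, so at most $Ca^\tau$ of them lie in the window.

Next define $S_0(u)=u$ and $S_{t+1}(u)=\tanh(aS_t(u))$. Induction gives, for $u\ge0$,
$$S_j(u)\ge\min\{(a/2)^ju,\,1/2\},\qquad 1-S_j(u)\le2e^{-a\min(2u,1)}.$$
Almost everywhere in the window, $\omega_r$ is a constant in $[-1,1]$ plus a sum of terms $\pm\mathrm{sgn}(s-z)$, one for each jump $z$ in the window. Let $p_r$ be obtained by replacing each $\mathrm{sgn}(s-z)$ by $S_j((s-z)/R)$. Then $\tanh(Ba^{1-\tau}p_r)$ lies in $U_{j+1}(Ca)=U_{k-i}(Ca)$.

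Let $z$ be the jump in the window nearest to $s$. In the expression for $\omega_r(s)$, the constant and the terms for the other jumps cancel. Those jumps are at distance at least $Ra^{-\tau}/2$ from $s$. Hence
$$\omega_rp_r\ge S_j(|s-z|/R)-Ca\,e^{-a^{1-\tau}}.$$
Using $a^{j+1-\tau}\ge R$, we obtain, for large $a$,
$$\big|\tanh(Ba^{1-\tau}p_r)-\omega_r\big|\le C\big(e^{-2^{1-j}B|s-z|}+e^{-a^{1-\tau}}\big).$$
If the window contains no jump, then $p_r=\omega_r$ and the first term is absent.

Put $\tilde q=\frac12\sum_r\tanh(Ba^{1-\tau}p_r)$. Its expected error is at most $C\rho/B+Ca^ie^{-a^{1-\tau}}$. Since $\rho$ is a fixed power of $a$, this gives (8).

*Case 3: the bounded model with $k=2$ and $R>a$.* The pulses are now narrower than a step in the first layer, and we produce them at zero crossings instead. Let $\Gamma=\sqrt L$. By (6), $\Gamma\ge R/a$, so $\Gamma$ is a positive power of $a$.

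Consider a $\pm1$-valued wave that changes sign at the midpoint of each pulse. On the window, write it as a constant plus terms $\pm\mathrm{sgn}(s-z)$, using the at most $CT$ midpoints $z$ within distance $L$ of the window. Replace each $\mathrm{sgn}(s-z)$ by $\tanh(B(s-z)/\Gamma)$, multiply the result by $\Gamma$, and call it $p$. The weights in the two layers have norm at most $CBR/\Gamma$ and $C\Gamma T$. Both are at most $CB\sqrt{RT}\le CBa$, so $p\in H_2(Ca)$.

Let $D$ be the distance from $s$ to the nearest midpoint, which is uniform on $[0,L/2]$. As in Case 2,
$$\big|\,|p|-\Gamma\tanh(BD/\Gamma)\big|\le C\Gamma Te^{-B\Gamma}=o(1)\qquad(a\to\infty).$$
Take $g=\Theta(p,y)$. We have $b=1$ when $D<2^{-n-1}$. For larger $D$, we have $\Gamma\tanh(BD/\Gamma)\ge2^{-n-2}B$ once $\Gamma\ge B$. Therefore
$$\frac\alpha2\ge\int_{|t|<2^{-n-1}}\mathrm{sech}^2(Bt)\,dt-\mathrm{sech}^2(2^{-n-2}B)-o(1)\ge c,$$
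because the integral has order $1/B$ and the next term is exponentially small in $B$.

If $|y|>\Gamma/4$, then $g^2\le4\le64\rho y^2$. Otherwise we use the bounds
$$|g|\le8\min(1,|y|)\,e^{-2(|p|-|y|)_+},\qquad |p|\ge\tfrac12\min(D,\Gamma)-1.$$
They give
$$\mathbf Eg^2\le C\min(1,y^2)\big(\rho(1+|y|)+e^{-\Gamma}\big)\le C\rho y^2.\qquad∎$$

*Proof of Lemma 5.* We define a random network $f_k$ together with a random reference function $Y_k$. Let $f_1=Y_1$ be a single random sign.

Given the distribution of $(f_k,Y_k)$, put $J=\lceil(R_{k+1}/R_k)^n\rceil$. Take $J$ independent copies $(f_k^j,Y_k^j)$ and, independently of these, $J$ independent copies $(b_j,g_j)$ of the pattern and function for layer $k$. For a small constant $0<\lambda_k\le1$, define
$$Y_{k+1}=\frac1{\sqrt{J\rho}}\sum_{j=1}^Jb_jY_k^j,\qquad f_{k+1}(x)=\frac1{\sqrt{J\rho}}\sum_{j=1}^Jg_j\big(\lambda_kf_k^j(x),x\big).$$
The new coefficients have norm at most $C\sqrt{J/\rho}$. By (5), it follows that $f_k\in H_k(Ca)$ for $2\le k<\ell$, and that $\gamma f_\ell\in H_\ell(Ca)$. Also $J\rho\ge R_{k+1}^{n-1}T_k/R_k^n\ge1$.

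Reversing all the random signs negates both $f_k$ and $Y_k$. Thus the summands above are independent and centred. At every $x$, we have $\mathbf EY_{k+1}^2=1$ and $\mathbf EY_{k+1}^4\le3+\mathbf EY_k^4$. By (7) and Hölder's inequality, $\mathbf Ef_{k+1}^2\le C\,\mathbf Ef_k^2$ and
$$\mathbf Ef_{k+1}Y_{k+1}\ge\alpha\lambda_k\,\mathbf Ef_kY_k-C\lambda_k^{3/2}(\mathbf Ef_k^2)^{3/4}(\mathbf EY_k^4)^{1/4}.$$
Choosing the $\lambda_k$ successively, we obtain a constant $c_0>0$ such that, at every $x$,
$$\mathbf Ef_\ell^2\le C,\qquad \mathbf EY_\ell^4\le C,\qquad \mathbf Ef_\ell Y_\ell\ge c_0.\tag{9}$$

Next we show that $Y_\ell$ is spread over many dimensions. Let $\Sigma_k(x,x')$ be the covariance of $Y_k$ conditional on all the patterns. Let $Q_k=\mathbf E\iint\Sigma_k^2$, with integrals taken over the uniform distribution on the cube. We have
$$\Sigma_{k+1}(x,x')=\frac1{J\rho}\sum_jb_j(x)b_j(x')\Sigma_k^j(x,x'),$$
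and so
$$\mathbf E\Sigma_{k+1}^2\le K_1(x'-x)^2(\mathbf E\Sigma_k)^2+\frac1JK_2(x'-x)\,\mathbf E\Sigma_k^2.$$
The moment bounds on $Y_k$ give $|\mathbf E\Sigma_k|\le1$ and $\mathbf E\Sigma_k^2\le C$ pointwise. By Lemma 6,
$$Q_{k+1}\le CR_{k+1}^{-n}+\frac CJ\big(Q_k+T_k^{-n}\big).$$
Since $Q_1=1$ and $T_k\ge R_k$, induction gives $Q_\ell\le C/M$, where $M=R_\ell^n$.

Finally we pass to covering numbers, in $L_2$ of the uniform distribution. Since $|t-\pi_\Lambda t|\le|t|^{3/2}\Lambda^{-1/2}$, (9) gives a constant $\Lambda$ with $\mathbf E\langle\pi_\Lambda f_\ell,Y_\ell\rangle\ge3c_0/4$. Let $\mathcal Z$ be a smallest $(c_0/4)$-cover of $\pi_\Lambda(\gamma^{-1}H_\ell(Ca))$. We may assume that its elements are bounded by $\Lambda$. Then
$$\mathbf E\max_{z\in\mathcal Z}\langle z,Y_\ell\rangle\ge c_0/2.$$

Conditional on the patterns, $Y_\ell$ is a linear function of independent signs. For $t>0$, let $Y'$ be its projection onto the eigenspaces of $\Sigma_\ell$ with eigenvalue at most $t/M$. Then $\mathbf E\|Y_\ell-Y'\|^2\le MQ_\ell/t\le C/t$. Each $\langle z,Y'\rangle$ is, conditionally, a Rademacher sum with variance at most $\Lambda^2t/M$. The maximal inequality for such sums gives
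$$c_0/2\le\Lambda\sqrt{C/t}+\Lambda\sqrt{2t\log|\mathcal Z|/M}.$$
Taking $t$ to be a large constant shows that $\log|\mathcal Z|\ge cM$. By Lemma 4(a), $\mathrm{fat}_{H_\ell(Ca)}(c\gamma)\ge cM$. Multiplying the output weights by a constant restores the margin $\gamma$. ∎

### 4.3 Proof of the upper bounds in Theorems 2 and 3

We begin with a bound that holds in both models. Since $\mathrm{fat}_{U_1}(\gamma)\le n+1$, (4) gives $G(U_1)\le C$. The classes $U_j$ are symmetric, so Gaussian contraction gives
$$G(U_{k+1})\le G(H_{k+1})\le A\Big(1+\sum_{j\le k}G(U_j)\Big).\tag{10}$$

The second layer admits a better estimate. By Haussler's packing lemma [9] (see [12, Lemma 5.14]), the indicators of halfspaces in $\mathbb R^n$ have an $s$-cover of size $Cs^{-2n}$ in $L_2(Q)$, for any finitely supported $Q$. A bounded class with covering numbers $O(s^{-V})$ has a convex hull with log covering numbers $O(s^{-2V/(V+2)})$ ([4]; see [20, Theorem 2.6.9]).

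Now $H_2$ lies in a multiple $CA$ of the closed symmetric convex hull of these indicators. Hence $U_2$ has log covering numbers at most $C(A/s)^{2n/(n+1)}$. Since $U_2$ is bounded by 1, Dudley's integral gives $G(U_2)\le CA^{n/(n+1)}$. With (10), we obtain
$$G(U_k)^2\le CA^{2k-2-2/(n+1)}\qquad(k\ge2).\tag{11}$$
Together with (4), this proves the claims without log factors for $n\ge4$ and for $\ell=2$.

The remaining cases use a graph on the sample. Write $\Delta_{ij}f=f(x_i)-f(x_j)$.

**Lemma 8** *Let $x_1,\dots,x_m$ be distinct points of $X$, with $m\ge m_0$. Put $\kappa=m^{1-2/n}$ in the bounded model and $\kappa=m^{1-1/n}/A$ in the free model. There are symmetric weights $c_{ij}\in[0,1]$ such that $\sum_{j\ne i}c_{ij}\ge1$ for at least half of the indices $i$, and*
$$\sum_{i<j}c_{ij}\big(\Delta_{ij}\pi_\Lambda f\big)^2\le C\Lambda^2\kappa A^k\tag{12}$$
*for all $k\le\ell$, $f\in H_k$ and $\Lambda\ge1$.*

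*Proof.* *Free model.* By Chazelle and Welzl [7], there is a spanning tree on the points such that each halfspace separates the endpoints of at most $Cm^{1-1/n}$ edges. (For $n=1$, take the path through the points in order.) Give its edges weight 1, and let $V(f)$ be the sum of $|\Delta_{ij}f|$ over these edges.

Suppose that $f$ is affine and $\phi$ is monotone with values in $[-\Lambda,\Lambda]$. Integrating over level sets gives $V(\phi\circ f)\le C\Lambda m^{1-1/n}$. The seminorm $V$ does not increase under composition with tanh, so $V(f)\le Cm^{1-1/n}A^{k-1}$ for $f\in H_k$ and $k\ge2$. The left side of (12) is at most $2\Lambda V(\pi_\Lambda f)$, and the claim follows.

*Bounded model.* By the theorem of Aurenhammer, Hoffmann and Aronov [3], there are reals $t_i$ such that each of the polytopes
$$\Omega_i=\{y\in[0,1]^n:\ x_i\cdot y-t_i\ge x_j\cdot y-t_j\text{ for all }j\}$$
has volume $1/m$. Let $a_{ij}$ be the $(n-1)$-dimensional volume of $\Omega_i\cap\Omega_j$. Let $\sigma_i$ be that of the part of $\Omega_i$ on the boundary of the cube, so that $\sum_i\sigma_i=2n$. Using the Euclidean norm, define
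$$\tilde c_{ij}=\frac{a_{ij}}{|x_i-x_j|},\qquad (\mathcal Lf)_i=\sum_{j\ne i}\tilde c_{ij}\big(f(x_j)-f(x_i)\big).$$

The outer normal of $\Omega_i$ along its face with $\Omega_j$ points in the direction $x_j-x_i$. The integral of the outer normal over the boundary of a polytope is zero. Hence $|\sum_j\tilde c_{ij}(x_j-x_i)|\le\sigma_i$, and
$$\|\mathcal Lf\|_1\le2n|w|\quad\text{for }f(x)=w\cdot x+w_0.\tag{13}$$

If $\phi$ is differentiable, convex and 1-Lipschitz, then
$$(\mathcal L(\phi\circ f))_i\ge\phi'(f(x_i))(\mathcal Lf)_i\ge-|(\mathcal Lf)_i|.$$
The entries of $\mathcal L(\phi\circ f)$ sum to zero, so $\|\mathcal L(\phi\circ f)\|_1\le2\|\mathcal Lf\|_1$. The function tanh is a difference of two such functions, namely $\tanh t+(t-\tanh t)_+$ and $(t-\tanh t)_+$. By induction from (13), $\|\mathcal Lf\|_1\le2nA(4A)^{k-1}$ for $f\in H_k$. Summation by parts now gives
$$\sum_{i<j}\tilde c_{ij}(\Delta_{ij}\pi_\Lambda f)^2\le\sum_{i<j}\tilde c_{ij}\,(\Delta_{ij}\pi_\Lambda f)(\Delta_{ij}f)\le\Lambda\|\mathcal Lf\|_1\le C\Lambda A^k.\tag{14}$$

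It remains to bound the degrees from below. Put $E_i=\sum_j\tilde c_{ij}|x_i-x_j|^2$. Summation by parts and (13), applied to each coordinate function, give $\sum_iE_i\le4n^2$. So at least half of the indices satisfy both $\sigma_i\le8n/m$ and $E_i\le16n^2/m$.

By the isoperimetric inequality, $\sigma_i+\sum_ja_{ij}\ge cm^{1/n-1}$. For these indices and $m\ge m_0$, the Cauchy–Schwarz inequality therefore gives
$$\sum_j\tilde c_{ij}\ge\frac{(\sum_ja_{ij})^2}{E_i}\ge cm^{2/n-1}.$$
Take $c_{ij}=\min\{1,C\kappa\tilde c_{ij}\}$. Then the degree condition holds, and (12) follows from (14). ∎

This already settles the bounded model for $n=1$. Suppose that $H_\ell$ $\gamma$-shatters $m\ge m_0$ points with $r_i=0$, where $\gamma\le1$. Under a random labelling, each edge joins opposite labels with probability $1/2$. So (12) with $\Lambda=1$ gives $\gamma^2m/2\le CA^\ell/m$. Hence $\mathrm{fat}_{U_\ell}(\gamma)\le CA^{\ell/2}/\gamma$, and (4) gives $G(U_\ell)^2\le CA^{\ell/2}$.

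For the other cases, fix the graph of Lemma 8. For a set $S$ of vectors indexed by pairs $i<j$, define
$$w(S)=\mathbf E\sup_{v\in S}\sum_{i<j}\sqrt{c_{ij}}\,\zeta_{ij}v_{ij},\qquad \|v\|^2=\sum_{i<j}c_{ij}v_{ij}^2,$$
where the $\zeta_{ij}$ are independent standard normal variables. Put $W(F)=w(\{\Delta f:f\in F\})$.

The sum defining $W(F)$ has the form $\sum_iZ_if(x_i)$, where $Z_i$ is a centred normal variable with variance $\sum_jc_{ij}$. Thus
$$W(F)\ge c\gamma m\quad\text{if $F$ $\gamma$-shatters the points.}\tag{15}$$

**Lemma 9** *We have $W(U_1)\le C\sqrt{\kappa A}\log^2m$ and, for $2\le k\le\ell$,*
$$W(U_k)\le CW(H_k)+C\big(1+G(U_k)\big)\sqrt{\kappa A^k}\log^3m.$$

*Proof.* We use two standard facts about $w$. Applying a $\lambda$-Lipschitz map to each coordinate multiplies $w$ by at most $\lambda$. If $N$ sets lie in the ball of radius $r$, then the value of $w$ on their union exceeds the largest of their individual values by at most $r\sqrt{2\log N}$.

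Let $J=\lceil3\log_2m\rceil$ and $\Lambda=J+2$. Let $r^2$ be the right side of (12), so that $r\ge cm^{-1/2}$. An error of at most $Cm^{-3}$ in each coordinate changes $w$ and $\|\cdot\|$ by at most $C/m\le Cr$.

For $k=1$, replacing $\tanh f$ by $\tanh\pi_\Lambda f$ causes only such an error. So $\|\Delta u\|\le Cr$ for $u\in U_1$. By Lemma 4(b), $U_1$ has an $m^{-3}$-cover of log size $C\log^2m$. Hence $W(U_1)\le Cr\log m$.

For $k\ge2$, let $u=\tanh f$ with $f\in H_k$. The subtraction formula for tanh gives
$$\Delta_{ij}u=q_{ij}v_{ij},\qquad q_{ij}=1-u(x_i)u(x_j),\qquad v_{ij}=\tanh(\Delta_{ij}f).$$
By Lemma 4(b) and (4), for $1\le t\le J$ the set of possible vectors $q$ has a $2^{-t}$-cover in the maximum norm of log size at most $C(1+4^tG(U_k)^2)\log^2m$.

Choose an element of this cover within $2^{-t}$ of $q$. Replace its entries of magnitude at most $2^{1-t}$ by zero, and call the result $q^t$. Put $q^0=0$ and $\delta^t=q^t-q^{t-1}$. Then
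$$\|q-q^t\|_\infty\le3\cdot2^{-t},\qquad \|\delta^t\|_\infty\le9\cdot2^{-t},$$
and $\delta^t$ vanishes wherever $q_{ij}\le2^{-J}$.

If $q_{ij}>2^{-J}$, then $f(x_i)$ and $f(x_j)$ cannot both be at least $\Lambda-1$, or both at most $1-\Lambda$. In that case
$$|v_{ij}|\le\min(1,|\Delta_{ij}f|)\le|\Delta_{ij}\pi_\Lambda f|.$$
By (12), the coordinatewise product $\delta^tv$ therefore has norm at most $9\cdot2^{-t}r$.

Group these products according to the value of $\delta^t$. On each group, $w$ is at most $9\cdot2^{-t}W(H_k)$, by contraction. On their union it is at most
$$9\cdot2^{-t}W(H_k)+Cr\big(1+G(U_k)\big)\log m.$$
Since $\Delta u=\sum_{t=1}^J\delta^tv+(q-q^J)v$, and the last term has entries at most $3m^{-3}$, summing over $t$ completes the proof. ∎

We finish by induction on the depth. Let $\mu_k=\nu_k$ in the free model, and $\mu_k=\beta_k$ in the bounded model with $n\ge2$. The explicit formulas show that $\mu_{k+1}\ge\mu_k+1$. We claim that
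$$G(U_k)^2\le CA^{\mu_k}\log^CA.\tag{16}$$
This holds for $k=1$, and for $k=2$ by (11).

Suppose that (16) holds up to depth $k$, and that $U_{k+1}$ $\gamma$-shatters $m\ge m_0$ points. We have $W(H_{j+1})\le A\sum_{i\le j}W(U_i)$, and $j+\mu_j$ increases by at least 2 at each step. Repeated use of Lemma 9 therefore gives
$$W(U_j)^2\le C\kappa A^{j+\mu_j}\log^C(Am)\qquad(j\le k).$$
By (3), $H_{k+1}$ shatters the points too, so (15) gives
$$\gamma^2m^2\le C\kappa A^{k+2+\mu_k}\log^C(Am).$$
By (4) and (10), $\log m\le C\log(A/\gamma)$. Substituting the value of $\kappa$, we obtain
$$\mathrm{fat}_{U_{k+1}}(\gamma)\le C\log^C(A/\gamma)\cdot\begin{cases}\big(A^{\beta_k+k+2}/\gamma^2\big)^{n/(n+2)}&\text{(bounded)},\\[3pt] \big(A^{\nu_k+k+1}/\gamma^2\big)^{n/(n+1)}&\text{(free)}.\end{cases}\tag{17}$$

In both cases the exponent of $1/\gamma$ is less than 2, so the integral in (4) converges. This bounds $G(U_{k+1})^2$ with the second exponent in the minimum in (1) or (2). Inequality (10) gives the first exponent. Thus (16) holds at depth $k+1$.

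The upper bound in Theorem 2 follows from (16) and (4). In Theorem 3, the first term of $\Phi$ comes from (16), (10) and (4), and the second from (17) with $k=\ell-1$. ∎
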